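# A SHORT PROOF OF A CORRECTED RADEMACHER BOUND FOR 3-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unit-wise capacity bounds aim to explain why wide networks generalize. Singh, Golatkar and Verma stated such a bound for three-layer ReLU networks, in which the middle layer enters only through its distance from initialization. We show that their theorem is false, so it cannot be proved at its stated strength. We prove a corrected bound for the same function class by applying one short lemma twice. It recovers the stated inequality, constant included, when the middle layer is centered at zero and there are at most ten classes.

## 1 INTRODUCTION AND RELATED WORK

Wide neural networks often generalize well, and their trained weights tend to stay near initialization. Neyshabur et al. (2018) used this observation to bound the Rademacher complexity of two-layer ReLU networks unit by unit. Singh et al. (2024, Theorem 1) proposed an extension to three layers.

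We give a counterexample to that extension and prove a replacement. The replacement is weaker in two ways. It depends on the initial middle-layer weights, which is unavoidable. Its constant also grows like the square root of the number of classes, as in the two-layer bound.

The argument of Singh et al. runs an induction over the sample, splits the difference of two networks into several terms, and invokes a further lemma of Neyshabur et al. Our proof needs none of these steps. It follows two numbers through the network, a radius and a Gaussian width, and one identity for rank-one matrices handles both upper layers. That step is the classical argument for the Chevet–Gordon inequality (Chevet, 1978; Gordon, 1985). Its only tool is the Sudakov–Fernique inequality, whose short proof we include.

## 2 GENERALIZATION OF THREE-LAYER RELU NETWORKS

For $c\ge2$ classes, the networks are

$$f(\mathbf x)=\mathbf W[\mathbf V[\mathbf U\mathbf x]_+]_+,\qquad \mathbf U\in\mathbb R^{h_1\times d},\quad \mathbf V\in\mathbb R^{h_2\times h_1},\quad \mathbf W\in\mathbb R^{c\times h_2}.$$

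Write $\mathbf u_i^\top$ for the rows of $\mathbf U$ and $\mathbf w_j$ for the columns of $\mathbf W$. Given $\mathbf U^0,\mathbf V^0$ and nonnegative radii, the class $\mathcal F_\Pi$ is defined by

$$\|\mathbf w_j\|\le\delta_j,\qquad |v_{j,i}-v^0_{j,i}|\le\beta_{j,i},\qquad \|\mathbf u_i-\mathbf u_i^0\|\le\alpha_i.$$

Vector norms are Euclidean, and $\|\cdot\|_2$ is the spectral norm. The margin is $\mu(\mathbf z,y)=z_y-\max_{l\ne y}z_l$. For $\gamma>0$, the ramp loss is $\ell_\gamma=\min\{1,[1-\mu/\gamma]_+\}$. For a sample $S=\{(\mathbf x_k,y_k)\}_{k=1}^m$ and independent uniform signs $\sigma_k$, put

$$\mathcal R=\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)=\frac1m\,\mathbb E\sup_{f\in\mathcal F_\Pi}\sum_{k=1}^m\sigma_k\,\ell_\gamma(f(\mathbf x_k),y_k).$$

Let $\mathbf X$ have columns $\mathbf x_k$. We use the abbreviations

$$b_{j,i}=|v^0_{j,i}|+\beta_{j,i},\qquad r_i=\alpha_i\|\mathbf X\|_F+\|\mathbf X^\top\mathbf u_i^0\|,$$

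$$\mathbf B=(b_{j,i}),\qquad P=\sum_{j,i}\delta_jb_{j,i}r_i,\qquad D=\|\boldsymbol\alpha\|\,\|\mathbf X\|_F+\|\mathbf U^0\mathbf X\|_F.$$

### 2.1 Investigation of the Stated Bound

In this notation, Theorem 1 of Singh et al. asserts that

$$\mathcal R\le\frac{6\sqrt2}{\gamma m}\,\|\boldsymbol\delta\|\,\|\boldsymbol\beta\|_F\,D.\tag{1}$$

**Counterexample.** Take $m=d=h_1=h_2=1$, $x_1=y_1=1$ and

$$\gamma=\delta=1,\qquad u^0=\alpha=\tfrac12,\qquad v^0=0.99,\qquad\beta=0.01.$$

The network with $u=v=1$ and $\mathbf w=\mathbf e_1$ has loss $0$. A network with $\mathbf w=0$ has loss $1$. Thus $\mathcal R=1/2$, while the right side of (1) is $0.06\sqrt2<0.09$.

This also refutes Lemma 1 of that paper, whose right side here is $0.06$. The error is in the step after its equation (7). That equation contains terms proportional to $|v_{j,i}|$. They do not vanish when the two compared networks coincide, so symmetrization cannot absorb them as it absorbs differences.

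The failure does not depend on having a small sample or a narrow network.

**Proposition 1.**

*(a) Suppose some second-layer unit $j$ with $\delta_j>0$ has positive output on some sample point under $(\mathbf U^0,\mathbf V^0)$. Then (1) fails for all sufficiently small $\boldsymbol\beta$.*

*(b) Let $d=1$, let $x_k=y_k=1$ for all $k$, and let $\mathbf U^0,\mathbf V^0$ have nonnegative entries. For any $m$, widths and radii with $P>0$, the choice $\gamma=P/\sqrt m$ gives $\mathcal R\ge P/(4\gamma m)$.*

A natural repair would replace $\|\boldsymbol\beta\|_F$ by $\|\boldsymbol\beta\|_F+\|\mathbf V^0\|_2$. This also fails, whatever constant is put in front.

**Proposition 2.** *For all $c,d\ge2$, there is an instance with $\mathbf U^0=0$, $\boldsymbol\beta=0$ and $\|\mathbf V^0\|_2=1$ in which $\mathcal R=1/2$ and $\|\boldsymbol\delta\|D/(\gamma m)=8/\sqrt{d-1}$.*

Both propositions are proved in Appendix A.2. The upper bound does not use them.

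### 2.2 Generalization Bound

The Gaussian width of a nonempty bounded subset $A$ of a Euclidean space is $G(A)=\mathbb E\sup_{\mathbf a\in A}\langle\mathbf g,\mathbf a\rangle$, where $\mathbf g$ is standard Gaussian. Matrices carry the Frobenius inner product. Let $\kappa_n\le\sqrt n$ be the expected norm of a standard Gaussian vector in $\mathbb R^n$, so $\kappa_1=\sqrt{2/\pi}$.

Call $A$ **$(C,r)$-bounded** if its elements have norm at most $r$ and $G(A)\le Cr$. The lemma says that passing through a layer increases $C$ only additively.

**Lemma 1.** *Let $A_i\subset\mathbb R^m$ be $(C,\rho_i)$-bounded and let $t_i\ge0$, for $i=1,\dots,h$. Then*

$$A'=\Big\{\sum_{i=1}^h\mathbf z_i[\mathbf a_i]_+^\top:\ \mathbf a_i\in A_i,\ \mathbf z_i\in\mathbb R^n,\ \|\mathbf z_i\|\le t_i\Big\}$$

*is $(C+\kappa_n,\sum_it_i\rho_i)$-bounded.*

**Theorem 1.** *Let $K_c=\sqrt\pi\,(1+\kappa_1+\kappa_{c-1})$. For every sample, initialization, choice of radii and $\gamma>0$,*

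$$\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\le\frac{K_c}{\gamma m}\,P\le\frac{K_c}{\gamma m}\,\|\boldsymbol\delta\|\,\|\mathbf B\|_2\,\Big(\|\boldsymbol\alpha\|\,\|\mathbf X\|_F+\|\mathbf U^0\mathbf X\|_F\Big).\tag{2}$$

The proofs are in Appendices A.4 and A.5.

We have $K_c\le\sqrt\pi(2+\sqrt c)$ for all $c$, and $K_c<6\sqrt2$ for $c\le10$ (Appendix A.1). So for at most ten classes, as in MNIST, inequality (1) becomes true once each $\beta_{j,i}$ is replaced by $|v^0_{j,i}|+\beta_{j,i}$. If also $\mathbf V^0=0$, it holds as printed, even with $\|\boldsymbol\beta\|_2$ in place of $\|\boldsymbol\beta\|_F$. By Proposition 1(b), the first inequality in (2) is attained up to the factor $4K_c$ at all widths and sample sizes.

## 3 CONCLUSION AND FUTURE WORK

The stated three-layer bound is false, and two applications of a one-layer estimate give a valid replacement. The correction matters for over-parameterization. If $h_1=h_2=h$ and the entries of $\mathbf V^0$ have magnitude $h^{-1/2}$, then $\|\mathbf B\|_2\ge\sqrt h$. The decrease with width that Singh et al. observed for the right side of (1) therefore need not carry over to (2).

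We leave open whether the last bound in (2) holds with a constant independent of $c$. In particular, we neither prove nor refute (1) in general when $\mathbf V^0=0$ and $c>10$.

## A APPENDIX

### A.1 The Constant in the Bound

The estimate $\kappa_n\le\sqrt n$ gives $K_c\le\sqrt\pi(2+\sqrt c)$. The sequence $\kappa_n=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ increases, since adding a coordinate increases the norm. Hence, for $c\le10$,

$$K_c\le K_{10}=\sqrt\pi+\sqrt2+\tfrac{128}{35}\sqrt2<8.36<6\sqrt2.$$

### A.2 Counterexample Settings

*Proof of Proposition 1.* If two networks in the class have loss vectors $\mathbf p,\mathbf q\in\mathbb R^m$, then

$$m\mathcal R\ge\mathbb E\max\{\langle\boldsymbol\sigma,\mathbf p\rangle,\langle\boldsymbol\sigma,\mathbf q\rangle\}=\tfrac12\,\mathbb E|\langle\boldsymbol\sigma,\mathbf p-\mathbf q\rangle|.\tag{3}$$

The choice $\mathbf W=0$ always gives $\mathbf p=(1,\dots,1)$.

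(a) Suppose unit $j$ is positive at $\mathbf x_k$. Keep $\mathbf U^0,\mathbf V^0$, set $\mathbf w_j=\delta_j\mathbf e_{y_k}$, and set the other columns of $\mathbf W$ to zero. This network has $q_k<1$, so (3) gives a positive lower bound independent of $\boldsymbol\beta$. The right side of (1) tends to zero with $\boldsymbol\beta$.

(b) Here $r_i=\sqrt m\,(u_i^0+\alpha_i)$. The network with $u_i=u_i^0+\alpha_i$, $v_{j,i}=b_{j,i}$ and $\mathbf w_j=\delta_j\mathbf e_1$ outputs $\gamma\mathbf e_1$, so $\mathbf q=0$. For $Z=\sum_k\sigma_k$ we have $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{m/3}.$$

By (3), $\mathcal R\ge1/(4\sqrt m)=P/(4\gamma m)$. □

*Proof of Proposition 2.* Take the $m=\binom d2$ points $\mathbf x_{ab}=\mathbf e_a+\mathbf e_b$ with $a<b$, all labeled $1$. For each edge set $E$ on $\{1,\dots,d\}$, introduce a separate sign vector $\mathbf s^E\in\{\pm1\}^d$. Index each hidden layer by the $h=2^{d2^m}$ joint assignments of all these signs.

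Functions of the signs are then vectors in $\mathbb R^h$, and distinct multilinear monomials are orthogonal. Let $\mathbf V^0$ be the orthogonal projection onto the span of the monomials $s_a^Es_b^E$, over all $E$ and all $ab\in E$. Put $\mathbf U^0=0$, $\boldsymbol\beta=0$, $\alpha_i=\delta_j=h^{-1/2}$ and $\gamma=1/(4\sqrt d)$.

Given $E$, let the row of $\mathbf U$ at each assignment be $\mathbf s^E/\sqrt{dh}$, which has norm $h^{-1/2}$. Then

$$[\mathbf U\mathbf x_{ab}]_+=\frac{(1+s_a^E)(1+s_b^E)}{2\sqrt{dh}},\qquad \mathbf V^0[\mathbf U\mathbf x_{ab}]_+=\mathbb 1\{ab\in E\}\,\frac{s_a^Es_b^E}{2\sqrt{dh}}.$$

Exactly half the entries of $s_a^Es_b^E$ are positive. With every $\mathbf w_j=\mathbf e_1/\sqrt h$, the output is therefore $\gamma\,\mathbb 1\{ab\in E\}\,\mathbf e_1$. As $E$ varies, every loss vector in $\{0,1\}^m$ occurs, so $\mathcal R=1/2$. Finally, $\|\boldsymbol\delta\|=1$ and $D=\sqrt{2m}$, so $\|\boldsymbol\delta\|D/(\gamma m)=8/\sqrt{d-1}$. □

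### A.3 Related Work

The closest earlier bound is Theorem 1 of Neyshabur et al. (2018), the two-layer analogue of (2) with constant $2\sqrt{2c}+2$. Lei & Xie (2026) treat two-layer networks under Frobenius constraints. Their lower bound contains a term coming from the initial activations, which is also the effect behind Proposition 1(a). We know of no earlier correction of (1).

Gaussian comparison for Lipschitz losses and layer-by-layer estimates appear in Bartlett & Mendelson (2002). Maurer (2016) gives a Rademacher version of the loss step. The quantity $P$ is a path norm of the kind studied by Neyshabur et al. (2015) and Barron & Klusowski (2019).

Tracking a Gaussian width together with a diameter is the idea of the chain rule of Maurer (2014), which Pinto et al. (2024) apply to deep networks. Maurer's proof uses majorizing measures and yields large constants. Under unit-wise constraints a layer is a sum of separately chosen rank-one terms, so the Chevet–Gordon argument suffices.

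Proposition 2 is in the spirit of the lower bounds of Vardi et al. (2022) and Magen & Shamir (2023), where spectral control fails at large width. The device of reserving separate directions for every labeling appears in the latter.

### A.4 Proof of Lemma 1

We use the **Sudakov–Fernique inequality** in the following form. If $\phi,\psi$ are bounded maps from a nonempty set $T$ to Euclidean spaces, then

$$\|\phi(s)-\phi(t)\|\le L\|\psi(s)-\psi(t)\|\ \text{ for all }s,t\quad\Longrightarrow\quad G(\phi(T))\le L\,G(\psi(T)).\tag{4}$$

For completeness, here is the proof of Chatterjee (2005). By scaling and approximation, assume $L=1$ and $T$ finite. Put $Y_t=\langle\mathbf g,\phi(t)\rangle$ and $Z_t=\langle\mathbf g',\psi(t)\rangle$, with $\mathbf g,\mathbf g'$ independent standard Gaussians. For $\lambda>0$, the function $F(\mathbf z)=\lambda^{-1}\log\sum_te^{\lambda z_t}$ has Hessian $\frac\lambda2\sum_{s,t}p_sp_t(\mathbf e_s-\mathbf e_t)(\mathbf e_s-\mathbf e_t)^\top$, where $p_t=\partial_tF\ge0$. For $0<\tau<1$, Gaussian integration by parts gives

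$$\frac{d}{d\tau}\mathbb EF(\sqrt{1-\tau}\,Y+\sqrt\tau\,Z)=\frac\lambda4\sum_{s,t}\mathbb E[p_sp_t]\Big(\|\psi(s)-\psi(t)\|^2-\|\phi(s)-\phi(t)\|^2\Big)\ge0.$$

Thus $\mathbb EF(Y)\le\mathbb EF(Z)$. As $\lambda\to\infty$, $F$ converges uniformly to the maximum, which gives (4).

*Proof of the lemma.* The radius bound is the triangle inequality. For the width, the summands are chosen separately, and a linear function on a ball attains its maximum on the sphere. Therefore

$$G(A')=\sum_it_i\,G\big(\{\mathbf z[\mathbf a]_+^\top:\ \|\mathbf z\|=1,\ \mathbf a\in A_i\}\big).$$

For unit vectors $\mathbf z,\mathbf z'$ and $\mathbf a,\mathbf a'\in A_i$, expanding the squares gives

$$\begin{aligned}\big\|\mathbf z[\mathbf a]_+^\top-\mathbf z'[\mathbf a']_+^\top\big\|_F^2&=\big\|[\mathbf a]_+-[\mathbf a']_+\big\|^2+\big\langle[\mathbf a]_+,[\mathbf a']_+\big\rangle\,\|\mathbf z-\mathbf z'\|^2\\&\le\|\mathbf a-\mathbf a'\|^2+\rho_i^2\|\mathbf z-\mathbf z'\|^2.\end{aligned}$$

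By (4) with $\psi(\mathbf a,\mathbf z)=(\mathbf a,\rho_i\mathbf z)$, the $i$-th width is at most $G(A_i)+\kappa_n\rho_i\le(C+\kappa_n)\rho_i$. Summing with weights $t_i$ proves the lemma. □

### A.5 Proof of Theorem 1

*First layer.* The pre-activations of unit $i$ on the sample range over $A_i=\{\mathbf X^\top\mathbf u:\|\mathbf u-\mathbf u_i^0\|\le\alpha_i\}$. These vectors have norm at most $r_i$, and $G(A_i)=\alpha_i\mathbb E\|\mathbf X\mathbf g\|\le\alpha_i\|\mathbf X\|_F$. So $A_i$ is $(1,r_i)$-bounded.

*Second layer.* Since $|v_{j,i}|\le b_{j,i}$, Lemma 1 with $n=1$ shows that the pre-activations of unit $j$ form a $(1+\kappa_1,\sum_ib_{j,i}r_i)$-bounded set.

*Output layer.* Let the rows of $\mathbf Q\in\mathbb R^{(c-1)\times c}$ be an orthonormal basis of $(1,\dots,1)^\perp$. Apply Lemma 1 with $n=c-1$, $\mathbf z_j=\mathbf Q\mathbf w_j$ and $t_j=\delta_j$. The lemma lets each unit $j$ use its own copy of $\mathbf U$, which only enlarges the set of outputs. Writing $f(\mathbf X)$ for the matrix with columns $f(\mathbf x_k)$, we get

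$$G\big(\{\mathbf Qf(\mathbf X):f\in\mathcal F_\Pi\}\big)\le(1+\kappa_1+\kappa_{c-1})P.$$

*Loss.* Since $\mu(\mathbf z,y)=\min_{l\ne y}\langle\mathbf Q(\mathbf e_y-\mathbf e_l),\mathbf Q\mathbf z\rangle$, the loss is a $\sqrt2/\gamma$-Lipschitz function of $\mathbf Q\mathbf z$. Let $\mathcal L\subset\mathbb R^m$ be the set of loss vectors. Write $g_k=\sigma_k|g_k|$, apply Jensen's inequality to the magnitudes $|g_k|$, and then use (4):

$$\sqrt{2/\pi}\;m\mathcal R\le G(\mathcal L)\le\frac{\sqrt2}{\gamma}(1+\kappa_1+\kappa_{c-1})P.$$

This is the first inequality in (2). The second follows from $P=\boldsymbol\delta^\top\mathbf B\mathbf r\le\|\boldsymbol\delta\|\,\|\mathbf B\|_2\,\|\mathbf r\|$ and the triangle inequality $\|\mathbf r\|\le D$. □
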